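# The Optimal Information Freshness of Large IEEE 802.11ax Uplinks That Combine Random and Scheduled Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** An IEEE 802.11ax access point can assign a resource unit (RU) to one station or open it to uplink OFDMA-based random access (UORA). Liu, Wang, and Chen tuned UORA for the age of information (AoI) and found by simulation that it beats two schedulers in light traffic. This paper determines how far any combination of the two access modes can go. We consider $N$ stations with Bernoulli($\lambda$) update arrivals hidden from the access point, $L$ RUs on a collision channel, uniform and memoryless RU selection, and free downlink signaling. In the limit $L\to\infty$, $\lambda\to0$, $N\lambda/L\to a$, we prove that the minimum average AoI is $(A(a)+o(1))/\lambda$ at every load $a$, where $A$ is given by a one-dimensional recursion. The limit is approached by polling a station when its last report was fresh and leaving it to random access otherwise. Random access alone is optimal if and only if $a\le a_1\approx0.468$, and scheduling alone is optimal at no load. At $a\approx0.93$, a simple combination lowers the AoI in excess of $1/\lambda$ by 29% against both round-robin and the best random access policy.

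## I. Introduction

The IEEE 802.11ax (WiFi 6) uplink divides its band into resource units (RUs), which the access point (AP) can use in two ways. It can poll a station (STA) on a dedicated RU, or it can let STAs contend through uplink OFDMA-based random access (UORA). A poll never collides, but the AP issues it without knowing whether the STA has anything new. In random access the STA chooses the right moment, but each delivery consumes about $e$ RUs at best.

For monitoring applications, the relevant measure of this tradeoff is the age of information (AoI) [2]. Liu, Wang, and Chen [1] analyzed the long-term average AoI (AAoI) of UORA and optimized its backoff parameters. Their simulations show that tuned UORA outperforms round-robin and max-AoI scheduling in large, lightly loaded networks. These comparisons do not say how light the load must be, whether a better scheduler would change the outcome, or what is gained by using both modes together.

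This paper answers these questions for the traffic and channel model of [1], in the limit of many RUs and many STAs per RU. The main difficulty is that the AP and the STAs know different things. An STA that may contend also conveys information by staying silent, and collisions tell the AP something about all STAs at once. A lower bound must allow for both effects. We make two contributions.

Firstly, we prove a lower bound on the AAoI that covers history-dependent policies with arbitrary use of the two modes. We show that it never helps to leave a poll and a random access attempt open at the same time. We also show that the information carried by collisions is asymptotically worthless. The network problem then reduces to a recursion in one variable, whose solution is a threshold rule.

Secondly, we attain the bound at every load $a=\lim N\lambda/L$ and identify which modes are needed. Scheduled RUs start to help exactly at an explicit load $a_1\approx0.468$, whereas random access RUs help at every load. No random access policy, and hence no tuning of UORA, matches round-robin above $a=1/(e-\sqrt e)\approx0.935$. The limit has a closed form up to $a\approx0.505$. Beyond that load it is given by the recursion, and we supply explicit bounds.

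## II. Related Work

The closest work on random access is by Chen, Gatsis, Hassani, and Saeedi Bidokhti [3]. On one channel, they showed that stabilized ALOHA attains AAoI about $1/\lambda$ when $N\lambda<1/e$. They also introduced age-based thinning, which attains about $eN/2$ when $N\lambda\to\infty$. The random access part of our rule is their thinning idea. Applied to our model, their two lower-bound arguments give $\max\{1,a/2\}/\lambda$. Our bound is strictly larger for every $a>1/e$ and is tight. For generate-at-will traffic, threshold ALOHA attains $1.417N$ [4] and feedback-free backoff attains $2.156N$ [5]. None of these works combines contention with polling.

On the scheduling side, round-robin is asymptotically optimal when the arrival rate per STA stays fixed [6]. Kadota and Modiano [7] gave a lower bound and constant-factor guarantees under stochastic arrivals. Scheduling with hidden arrivals was formulated as a partially observed decision process in [8], and a collision-free alternative to UORA was proposed in [9]. We show that every pure scheduler is strictly suboptimal in our limit.

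The division of 802.11ax RUs between the two modes has been studied for throughput [10]. Coexisting pull and push devices were considered in [11], and the two modes were compared for remote control in [12]. To our knowledge, the optimal AoI of a network using both modes has not been determined. Our proofs borrow Lagrangian pricing from Whittle [13], the common-information viewpoint from [14], and contention rounds from dynamic frame ALOHA [15].

## III. System Model and Preliminaries

### A. Random and Scheduled Access in IEEE 802.11ax

There are $N$ STAs and $L$ RUs per slot. At the start of each slot, an update arrives at each STA independently with probability $\lambda$. An STA keeps only its latest update and may send it more than once.

In slot $t$, the AP assigns $P_t$ RUs to distinct STAs and opens $R_t\le L-P_t$ RUs to random access. Each assigned STA delivers its latest update, which we call a *poll*. If $R_t\ge1$, any other STA may attempt on one of the open RUs, chosen uniformly and independently. The attempt succeeds if no other STA chooses that RU, and we then call it a *push*. Let $S_t$ be the number of pushes. Polls and pushes are both called *contacts*.

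The AP observes the delivered packets and the numbers of idle and collided RUs. A packet may carry the entire history of its STA, and the AP may broadcast everything it knows at no cost. STAs may use these broadcasts, their own histories, their identities, and a common clock. Decisions may be randomized. The one restriction, which UORA obeys, is that the positions of randomly selected RUs are not used in later decisions. The model includes every UORA configuration in [1], round-robin, and max-AoI scheduling.

### B. Information Freshness Metric

Let $\delta_i(t)$ be the number of slots since the latest arrival at STA $i$. Its AoI starts at $\Delta_i(1)=1$. After a contact in slot $t$ we have $\Delta_i(t+1)=\delta_i(t)+1$, and otherwise $\Delta_i(t+1)=\Delta_i(t)+1$. The AAoI is
$$\overline\Delta=\limsup_{n\to\infty}\frac1{Nn}\sum_{t=1}^n\sum_{i=1}^N\mathbb E[\Delta_i(t)].$$
We write $\overline\Delta^*$ for its infimum over all policies. The infima with $P_t\equiv0$ and with $R_t\equiv0$ are $\overline\Delta^*_{RA}$ and $\overline\Delta^*_{SA}$, respectively. All network limits are taken as
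$$L\to\infty,\qquad\lambda\to0,\qquad N\lambda/L\to a\in(0,\infty).\tag{1}$$

We give each slot the length $d=-\ln(1-\lambda)\sim\lambda$. The arrivals can then be generated by unit-rate Poisson processes, and the resulting continuous-time AoI differs from $d\Delta_i$ by at most $d$.

## IV. Analytical Framework

We first replace the RU constraint by prices and solve the resulting problem for one STA. We then transfer the solution to the network as a lower bound.

### A. Single-STA Analysis

Consider one STA with unit-rate Poisson arrivals. Its *local age* $Z_t$ is the time since its latest arrival. Contacts are instantaneous and reset the AoI $x$ to the local age. A poll costs $p$ and a push costs $k$, where $0<p\le k$. Cost also accrues at rate $x-g$, where $g\ge1$ is a trial value of the average cost. Put $\theta=g-1$.

Suppose that a contact has just reported local age $z$. Waiting for a time $T$ and then pushing the next arrival costs $k+(z-g)T+T^2/2+(z+T+1-g)$ in expectation. The best wait is $T=(\theta-z)^+$, which gives
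$$v(z)=k+z-\theta-\tfrac12\big((\theta-z)^+\big)^2.\tag{2}$$
Polling after a time $T$, with continuation cost $f$, costs
$$\mathcal P_Tf(z)=p+(z-g)T+\frac{T^2}2+\mathbb E_z[f(Z_T)],\tag{3}$$
where $\mathbb E_z[f(Z_T)]=e^{-T}f(z+T)+\int_0^Te^{-y}f(y)\,dy$. Define
$$w_0=v,\qquad w_{n+1}=\min\Big\{v,\ \min_{T\ge0}\mathcal P_Tw_n\Big\},$$
$$\gamma(p,k)=\sup\{g\ge1:\ w_n(0)\ge0\text{ for all }n\}.\tag{4}$$
We call a function $f$ on $[0,\infty)$ *regular* if it is continuous and concave and $f(z)-z$ is nondecreasing.

A *threshold rule* has three ingredients: a bounded interval $I\subset[0,\infty)$ that is empty or contains $0$, a measurable map $T:I\to[T_-,T_+]\subset(0,\infty)$, and a number $\vartheta>0$. After a contact that reports $z$, the rule acts as follows.

- If $z\in I$, the STA stays silent and is polled after time $T(z)$.
- If $z\notin I$, the STA is not polled. It pushes the first update that arrives when its AoI is at least $\vartheta$.

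A bounded number of consecutive poll intervals without arrivals takes $z$ out of $I$. The time between pushes therefore has an exponential tail, and the process regenerates at pushes. We denote its mean AoI, poll rate, and push rate by $\bar x$, $r_p$, and $r_s$. Note that $r_s>0$.

**Theorem 1.** *Let $g=\gamma(p,k)$. Then $1<g\le\sqrt{1+2k}$, and $w_n$ decreases to a regular function $h$ satisfying*
$$h(0)=0,\qquad h=\min\Big\{v,\ \min_{T\ge0}\mathcal P_Th\Big\}.\tag{5}$$
*Moreover,*
$$\gamma(p,k)=\min_{\text{threshold rules}}\ (\bar x+pr_p+kr_s).\tag{6}$$
*The minimum is attained with $\vartheta=\theta$, with $I=\{z:\min_T\mathcal P_Th(z)<v(z)\}$, and with $T(z)$ the smallest minimizer of $\mathcal P_Th(z)$.*

*Proof.* See Appendix A. ∎

Equation (5) compares only two options. The AP could also set a polling deadline and let the STA push earlier, depending on its arrivals. Silence would then carry information. The next theorem shows that this gains nothing.

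**Theorem 2.** *Let $g$ and $h$ be as in Theorem 1. For all $z,T\ge0$ and every stopping time $\sigma\le T$ of the arrival process,*
$$\mathbb E_z\Big[(z-g)\sigma+\frac{\sigma^2}2+k\mathbf 1_{\{\sigma<T\}}+p\mathbf 1_{\{\sigma=T\}}+h(Z_\sigma)\Big]\ge h(z).$$

*Proof.* See Appendix B. ∎

### B. AAoI Lower Bound

If $m$ STAs attempt on $R\ge1$ RUs, the expected number of pushes is
$$m(1-1/R)^{m-1}\le R(1-1/R)^{R-1}\le(R+2)/e.$$
Every policy therefore satisfies
$$\mathbb E[P_t+eS_t]\le L+2.\tag{7}$$

**Theorem 3.** *Fix $0<p\le k$ and $c>0$. Under (1), every sequence of policies with $\mathbb E[pP_t+kS_t]\le c(L+2)$ in all slots satisfies*
$$\liminf\lambda\overline\Delta\ge\gamma(p,k)-c/a.$$

*Proof.* See Appendix C. ∎

By (7), the prices $(p,k)=(c,ec)$ meet this hypothesis for every policy.

## V. AAoI Optimization

### A. Theoretical Analysis

A *mixture* assigns finitely many threshold rules to fixed fractions of the STAs. Its parameters $\bar x$, $r_p$, and $r_s$ are the corresponding averages. Our main result is that mixtures attain the lower bound.

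**Theorem 4.** *Under (1), for every $a>0$,*
$$\lim\lambda\overline\Delta^*=A(a)\triangleq\sup_{c>0}\Big\{\gamma(c,ec)-\frac ca\Big\}.\tag{8}$$
*Furthermore, $A(a)$ is the infimum of $\bar x$ over mixtures with $r_p+er_s\le1/a$.*

*Proof.* See Appendix D. ∎

To evaluate $A$, let $\tau=\tau(\theta)>0$ solve $\tau+e^{-\tau}=1+\theta$ for $\theta>0$, and define
$$K(\theta)=\theta+\frac{\theta^2}2,\qquad B(\theta)=\theta\tau-\frac{\tau^2}2+1-e^{-\theta}.$$
Appendix E shows that $K(\theta)=eB(\theta)$ has exactly one positive root, $\theta_1\approx0.2730$. Put
$$c_1=B(\theta_1)\approx0.114,\qquad a_1=\frac{1+\theta_1}e\approx0.468,\qquad a_2=\frac{\tau(\theta_1)+\theta_1+e^{-\theta_1}}{1+e}\approx0.505.$$

**Theorem 5.** *Under (1), the following statements hold.*

1. *Random access alone has the limit*
$$\lim\lambda\overline\Delta^*_{RA}=A_{RA}(a)\triangleq1+\frac{((ea-1)^+)^2}{2ea}.$$
2. *We have $A(a)=A_{RA}(a)$ if and only if $a\le a_1$. For $a_1\le a\le a_2$, we have $A(a)=1+\theta_1-c_1/a$.*
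3. *For every $a>0$, $\liminf\lambda\overline\Delta^*_{SA}>A(a)$.*
4. *For all $a,\theta>0$,*
$$A(a)\ge1+\theta-\frac{\max\{B(\theta),K(\theta)/e\}}a.\tag{9}$$
*In particular, $A(a)\ge1+a/2-1/(2a)$.*

*Proof.* See Appendix E. ∎

Thus polling is of no use on the interval $(1/e,a_1]$, even though random access can no longer carry every update there. The theorem also locates the end of the low-traffic advantage observed in [1].

**Corollary 1.** *Under (1), the best random access policy beats round-robin if $a<1/(e-\sqrt e)$. Every random access policy loses to round-robin if $a>1/(e-\sqrt e)$. Moreover, $A_{RA}(a)/A(a)\to e$ as $a\to\infty$.*

*Proof.* Round-robin polls each STA every $N/L+O(1)$ slots, independently of the arrivals. Hence its $\lambda\overline\Delta$ tends to $1+a/2$. The inequality $A_{RA}(a)>1+a/2$ is equivalent to $ea-1>\sqrt e\,a$, and likewise for the reverse inequality. The last claim follows from $1+a/2-1/(2a)\le A(a)\le1+a/2$. ∎

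### B. Access Algorithm Design

Fix a mixture with $r_p+er_s<1/a$. Each STA runs its threshold rule *virtually* on its own arrivals, as though contacts were instantaneous and never failed. It generates the Poisson arrival instants within each slot privately. Time is divided into frames of length $\varepsilon$, rounded to whole slots. Algorithm 1 executes the virtual contacts of each frame during the next frame. A packet that executes a virtual contact announces the virtual poll, if any, that this contact schedules.

**Algorithm 1: One frame, with parameters $\varepsilon,\eta>0$ and $J\in\mathbb N$**

1. *Polls.* In $\lceil N(r_p\varepsilon+\eta)/L\rceil$ slots, the AP polls the STAs whose announced virtual polls fell in the previous frame, as far as space permits.
2. *Pushes.* For $j=0,\dots,J-1$, the AP opens all RUs in a round of $\lceil Nr_s\varepsilon(1-1/e)^j/L\rceil$ slots. Each STA with an undelivered virtual push from the previous frame attempts in one uniformly chosen slot of the round.
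3. *Background attempts.* In $\lceil\eta N/L\rceil$ slots with all RUs open, the STAs attempt in cyclic order, $L$ at a time.

The algorithm keeps the uniform counters and uniform RU selection of UORA. It changes the admission and window rules, and its windows are not subject to the cap in the standard.

## VI. Numerical Results

We illustrate the gain with a rule that has a closed form. The AP polls an STA every $T$ time units until a poll finds nothing new, and then waits for the STA to push its next update. This is the threshold rule with $I=[0,T)$, $T(z)=T$, and $\vartheta=T$.

A cycle contains one push and $e^T$ polls on average, and its mean length is $Te^T+1$. A poll interval starting at local age $z$ contributes $(z-1)(T-1+e^{-T})+T^2/2$ to the expected integral of $x-Z$. The final wait contributes nothing. The starting ages of the poll intervals sum to $e^T-1-T$ in expectation, and $Z$ has mean $1$. Theorem 4 therefore gives
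$$A\Big(\frac{Te^T+1}{e^T+e}\Big)\le1+\frac{e^TT^2/2-(1+T)(T-1+e^{-T})}{Te^T+1}.\tag{10}$$

The table lists limiting values of $\lambda\overline\Delta$, computed from the formulas rather than by simulation. Its rows use $T=1,\,4/3,\,2$ in (10) and $\tau=1,\,1.4,\,2.3$ in (9).

| Load $a$ | Round-robin | Best random access | Combined rule (10) | Lower bound (9) |
|---|---|---|---|---|
| 0.684 | 1.342 | 1.199 | 1.168 | 1.111 |
| 0.930 | 1.465 | 1.462 | 1.327 | 1.215 |
| 1.561 | 1.781 | 2.240 | 1.721 | 1.548 |

The value $1$ is unavoidable even with instantaneous delivery. In the second row, the combined rule removes more than 29% of the excess over $1$ relative to either benchmark.

## VII. Conclusion

We determined the minimum AAoI of a large 802.11ax-type uplink with hidden Bernoulli arrivals at every load. It is approached by threshold rules that move each STA between polling and random access according to the freshness of its last report. Random access suffices exactly up to load $a_1\approx0.468$, and both modes are needed above it. The lower bound requires $L\to\infty$, and the optimum for a fixed number of RUs remains open.

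## Appendix

### A. Proof of Theorem 1

*Existence of $h$.* The function $v$ is regular because $v'(z)=\max\{g-z,1\}$. If $f$ is regular, then $\mathcal P_Tf$ is concave with slope at least $T+e^{-T}\ge1$. Since $\mathcal P_Tf(z)\ge f(0)+T^2/2-gT$, the minimum over $T$ is attained. A finite-valued infimum of regular functions is regular; continuity at $0$ follows from upper semicontinuity and monotonicity. Hence all $w_n$ are regular. They decrease in $n$ by induction.

By backward induction, $w_n(z)$ is the least expected cost of making at most $n$ polls, then waiting a chosen time and pushing the next arrival. The cost of each such plan is affine and decreasing in $g$. The set in (4) is therefore a closed interval.

At $g=1$ we have $v(z)=z+k$, and the function $f(z)=z$ satisfies
$$\mathcal P_Tf(z)-z=p+(z-1)(T-1+e^{-T})+T^2/2\ge p.$$
Thus $w_n(z)\ge z+p$ at $g=1$, so the interval contains $1$. Since $v(0)=k-(g^2-1)/2$, we also have $\gamma\le\sqrt{1+2k}$. At $g=\gamma$, the limit $h=\inf_nw_n$ is nonnegative and regular. Interchanging infima gives the second equation in (5).

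*Bounds on polling.* Suppose that $f$ is regular, $0\le f\le v$, and $\mathcal P_Tf(z)\le f(z)$. We have $\mathbb E_z[f(Z_T)]\ge e^{-T}f(z)$ and $f(z)\le z+k$, so
$$0\ge p+z(T-1+e^{-T})+T^2/2-(g+k)T.$$
It follows that
$$\frac p{g+k}\le T\le2(g+k),\qquad z\le\bar z,\tag{11}$$
where $\bar z<\infty$ can be chosen uniformly for bounded $g$.

*Proof that $h(0)=0$.* Take $g'\in(\gamma,\gamma+1]$, and let $n$ be the first index with $w_n(0)<0$ at $g'$. Each poll of the corresponding optimal plan satisfies $\mathcal P_Tw_{j-1}(z)=w_j(z)\le w_{j-1}(z)$ for some $j\le n$, and $w_{j-1}\ge0$. Hence (11) applies to every poll.

A bounded number of poll intervals without arrivals then ends the polling. The mean duration of the plan is thus at most a constant $C$ independent of $g'$. Evaluating the same plan at $g=\gamma$ gives $h(0)\le C(g'-\gamma)$. Letting $g'\downarrow\gamma$ yields $h(0)=0$. This also excludes $\gamma=1$, where $h(0)\ge p$.

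*Threshold form.* We claim that, for every regular $f$,
$$\min_T\mathcal P_Tf(z)-v(z)\ \text{ is nondecreasing in }z.\tag{12}$$
On $[\theta,\infty)$, the first term is regular and $v$ has slope $1$. For $z<z'\le\theta$, put $u=z'-z$. Starting from $z$, we have $Z_u\le z'$. Since $f$ is increasing,
$$\mathcal P_{T+u}f(z)-\mathcal P_Tf(z')\le\int_z^{z'}(s-g)\,ds=v(z)-v(z').$$
This proves (12). By (11) and (12) with $f=h$, the rule stated in the theorem is a threshold rule.

Finally, apply (5) at the successive contacts in one cycle of an arbitrary threshold rule. The reported ages are bounded and the number of contacts has a geometric tail, so the inequalities can be summed. The expected cycle cost is at least $h(0)=0$, with equality for the stated rule. The renewal-reward theorem gives (6). ∎

### B. Proof of Theorem 2

We use the AoI $x\in[z,b]$ as the clock, where $b=z+T$, and write $y$ for the local age. Define
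$$V(x,y)=\int_x^be^{-(r-x)}\big(r-g+F(r)\big)\,dr+e^{-(b-x)}\big(p+h(y+b-x)\big),$$
$$F(r)=\min\{k,V(r,0)\}.$$
The resulting equation for $F$ is a contraction with modulus $1-e^{-T}$, so it has a unique continuous solution. The quantity $V(x,y)$ is the cost of pushing the first arrival whose clock value lies in $\{r:V(r,0)\ge k\}$, and polling at $b$ if there is none.

*Step 1: It suffices to push at arrivals.* Fix $(x,y)$ and put $y_t=y+t-x$. Planning to push at clock value $t$ unless an arrival comes first costs
$$\phi(t)=\int_x^te^{-(r-x)}\big(r-g+F(r)\big)\,dr+e^{-(t-x)}\big(k+h(y_t)\big).$$
We claim that
$$\min_{x\le t\le b}\phi(t)\ge\min\{k+h(y),V(x,y)\}.\tag{13}$$
The inequality holds at both endpoints, since $k\ge p$. If (13) fails, the largest minimizer $t$ is interior and $\phi(t)<V(x,y)$. This means that $k+h(y_t)<V(t,y_t)$.

A concave function with $h(0)=0$ is subadditive, so $V(t,y_t)\le V(t,0)+h(y_t)$. Hence $V(t,0)>k$, and $F=k$ near $t$. In that neighborhood, using right derivatives,
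$$e^{r-x}\phi'(r)=(x-y-g)+\big(y_r-h(y_r)\big)+h'(y_r).$$
The right side is nonincreasing in $r$ because $h$ is regular. As $t$ is the largest minimizer, $\phi'$ is positive at points arbitrarily close to $t$ on its right. It is then positive just to the left of $t$, which contradicts minimality. This proves (13).

Let $U(x,y)$ be the infimum of the cost over all stopping times, and let $D=\sup_r(F(r)-U(r,0))^+<\infty$. Before the first arrival, a stopping time agrees with a deterministic time. Conditioning on that arrival and using (13) gives
$$U(x,y)\ge\min\{k+h(y),V(x,y)\}-(1-e^{-T})D.$$
Taking $y=0$ shows that $D\le(1-e^{-T})D$, so $D=0$. It remains to prove $V(z,z)\ge h(z)$.

*Step 2: Plans without a poll.* Starting from $(z,z)$, let $\Gamma(\mathcal S,b)$ be the cost of pushing the first arrival whose clock value lies in $\mathcal S$, and polling at $b$ if there is none. First let $b=\infty$ and let $\mathcal S$ contain a half-line. Put $\mu(x)=|\mathcal S\cap[z,x]|$. By (2), $v'(x)=g-x+(v(x)-k)^+$, and therefore
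$$-(e^{-\mu}v)'\le e^{-\mu}(x-g+k\mathbf 1_{\mathcal S})$$
almost everywhere. The integral of the right side over $[z,\infty)$ is $\Gamma(\mathcal S,\infty)$. Hence $\Gamma(\mathcal S,\infty)\ge v(z)\ge h(z)$.

*Step 3: Removing push intervals.* We show that $\Gamma(\mathcal S,b)\ge h(z)$ for all finite $b$ and all measurable $\mathcal S\subset[z,b]$. Changing $\mathcal S$ on a set of small measure changes the bounded cost with small probability. We may therefore assume that $\mathcal S$ is a finite union of intervals, and we induct on their number. The empty case is (5).

Let $[s,s+\ell]$ be the last interval, let $\mathcal S'$ be the union of the others, and put $u=b-s-\ell$. Define
$$\alpha(x)=k+x+1-g,\qquad\beta(x,y)=p+(x-g)u+\frac{u^2}2+\mathbb E_y[h(Z_u)].$$
These are the costs of pushing the next arrival and of polling after time $u$. If the plan reaches state $(s,y)$ without a push, its remaining cost is
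$$\alpha(s)+e^{-\ell}\big[\beta(s+\ell,y+\ell)-\alpha(s+\ell)\big].$$
Since $h$ has slope at least $1$,
$$\beta(s+\ell,y+\ell)-\beta(s,y)\ge\ell(u+e^{-u})\ge\ell=\alpha(s+\ell)-\alpha(s).$$
The remaining cost is thus at least $(1-e^{-\ell})\alpha(s)+e^{-\ell}\beta(s,y)$. Adding the cost incurred before $s$ gives
$$\Gamma(\mathcal S,b)\ge(1-e^{-\ell})\,\Gamma\big(\mathcal S'\cup[s,\infty),\infty\big)+e^{-\ell}\,\Gamma(\mathcal S',b-\ell).$$
Both values of $\Gamma$ on the right are at least $h(z)$, by Step 2 and the induction hypothesis. ∎

### C. Proof of Theorem 3

Put $g=\gamma(p,k)$. Consider a block of whole slots whose length $M$ converges to a large constant under (1). Condition on everything before the block and on all random seeds of the policy. The policy is then deterministic within the block.

Pretend that a fresh update of every STA is delivered at the start of the block. This can only lower the ages, which we denote by $x_i(t)$. Fix an integer $n_0\ge gM^3/p$, and define
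$$C_i=\int_0^M(x_i(t)-g)\,dt+(\text{prices of the first }n_0\text{ contacts of STA }i).$$
There is a constant $G$, independent of the network size, such that $|C_i|\le G$.

*Step 1: One STA.* An *instruction* for a slot is either a poll or a map from the STA's own history to its decision to attempt. A *single-STA protocol* chooses instructions from that STA's earlier messages, where a message is a packet or silence. Attempts succeed according to coins independent of the arrivals. We claim that every such protocol satisfies
$$\mathbb E[C_i]\ge-(2+2k).\tag{14}$$

Suppose first that the protocol makes at most $n_0$ contacts. Add a poll at time $M$ and condition on the coins. After each contact, the time of the next poll under continued silence is determined, and the time of the next push is a stopping time. Summing Theorem 2 over the intervals between contacts gives $\mathbb E[C_i+p+h(Z_M)]\ge0$. Since $h(y)\le y+k$ and $\mathbb E[Z_M]\le1$, we obtain $\mathbb E[C_i]\ge-(1+2k)$.

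For a general protocol, let $\pi$ be the probability of at least $n_0$ contacts. If $\pi\ge gM/(pn_0)$, then $\mathbb E[C_i]\ge0$. Otherwise, stopping the protocol after $n_0$ contacts raises $\mathbb E[C_i]$ by at most $M^2\pi\le1$. This proves (14).

Hoeffding's lemma [16] states that $\ln\mathbb E[e^{\xi X}]\le\xi\mathbb E[X]+\xi^2G^2/2$ when $|X|\le G$. With $\xi=G^{-2}$, it gives
$$\mathbb E[e^{-\xi C_i}]\le e^{\xi(3+2k)}.\tag{15}$$

*Step 2: A channel without interaction.* Suppose that a slot has $m$ attempts, $s$ successes, and $j$ idle open RUs. Give it the label $(s,j,m')$, where $m'=m$ if $s\ge1$ and $m'=1$ otherwise. Let $\mathbb P$ be the true law of the arrivals, labels, and sets of successful STAs in the block. Given the attempting STAs and the label, the successful set is a uniform subset of size $s$.

Define a second law $\mathbb Q$ in which each label is drawn independently of the arrivals and of the past. The values $s$ and $j$ are independent and uniform on $\{0,\dots,L\}$. If $s=0$, then $m'=1$. Otherwise, each $m'\ge s$ has probability
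$$\frac1{(m'-s+1)(m'-s+2)}\ge\frac1{(m'+1)^2}.$$
Each attempting STA then succeeds independently with probability $s/m'$, and the AP is told that $j$ open RUs were idle. Extend the policy arbitrarily to histories that are impossible under $\mathbb P$.

The mode of a binomial distribution with parameters $(m,s/m)$ is $s$, so
$$\binom ms(s/m)^s(1-s/m)^{m-s}\ge\frac1{m+1}.$$
The likelihood ratio of one slot is therefore at most $(L+1)^2(m+1)^3$ if $s\ge1$, and at most $(L+1)^2$ if $s=0$. Moreover, $\mathbb P(s\ge1\mid m)\le me^{-(m-1)/L}$. Treating $m\le L^2$ and $m>L^2$ separately shows that the expected log ratio is $O(\ln L)$ per slot. Hence, uniformly over policies,
$$D_{\rm KL}(\mathbb P\|\mathbb Q)=O\big((M/d)\ln L\big)=O\big(N(\ln L)/L\big)=o(N).\tag{16}$$

*Step 3: Product bound.* Under $\mathbb Q$, condition on the labels. Let $\omega_i$ consist of the arrivals and success coins of STA $i$. The public history determines the instructions. Each message of STA $i$ is a function of its instructions and of $\omega_i$. Every public history is thus a product event in $(\omega_1,\dots,\omega_N)$, and the $\omega_i$ remain independent given that history.

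Given the instructions and messages of STA $i$ so far, let $Y_i$ be the largest conditional expectation of $e^{-\xi C_i}$ over all single-STA continuations. There are finitely many such continuations. Whatever instruction comes next, the conditional mean of the next value of $Y_i$ is at most its current value. By conditional independence, $\prod_iY_i$ is a supermartingale. Its terminal value is the conditional expectation of $\prod_ie^{-\xi C_i}$ given the public history. By (15),
$$\mathbb E_{\mathbb Q}\big[e^{-\xi\sum_iC_i}\big]\le e^{N\xi(3+2k)}.$$

The Donsker–Varadhan inequality [16] states that $\mathbb E_{\mathbb P}[X]\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}[e^X]$ for bounded $X$. With (16), it yields
$$\frac1N\sum_i\mathbb E_{\mathbb P}[C_i]\ge-(3+2k)-o(1).$$
Now remove the initial conditioning. By hypothesis, the expected total price paid in the block is at most $c(L+2)M/d$. Therefore
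$$\frac1{NM}\sum_i\mathbb E\int_0^Mx_i(t)\,dt\ge g-\frac{c(L+2)}{Nd}-\frac{3+2k+o(1)}M.$$
This holds uniformly over blocks. Averaging over blocks, taking the limit (1), and letting $M\to\infty$ proves the theorem. ∎

### D. Proof of Theorem 4

Theorem 3 and (7) give $\liminf\lambda\overline\Delta^*\ge A(a)$.

*Step 1: Implementing a mixture.* Let $r_p+er_s<1/a$. We show that $\limsup\lambda\overline\Delta^*\le\bar x$. Choose $\varepsilon$ smaller than every $T_-$ and $\vartheta$ in the mixture. Algorithm 1 needs at most
$$\frac NL\big(\varepsilon(r_p+er_s)+2\eta\big)+J+2$$
slots, while a frame has $(1+o(1))N\varepsilon/(La)$ slots. Fix $\eta$ small enough that the algorithm fits for every fixed $J$ and all large networks.

Each STA has at most one virtual poll and one virtual push per frame. A virtual poll lies in a later frame than the contact that schedules it. Its announcement therefore arrives in time whenever that contact is executed.

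The virtual processes are independent and regenerative. Their cycle lengths have densities and finite means, so the shifted processes converge in total variation to stationary versions [17, Ch. VI]. We may compute long-run loss probabilities in stationarity. The numbers of virtual polls and pushes in a frame are then sums of independent indicators. They equal $Nr_p\varepsilon+o(N)$ and $Nr_s\varepsilon+o(N)$ in probability.

If $n$ contenders choose among $(1+o(1))n$ slot–RU pairs, then $(1/e+o(1))n$ succeed in expectation. Changing one choice changes this count by at most $2$, so the count concentrates. By induction, a fraction $(1-1/e)^J+o(1)$ of the virtual pushes remains after the last round.

Call a virtual contact *lost* if it is an undelivered push or an announced poll that finds no space. The expected number of losses per STA and frame is at most $r_s\varepsilon(1-1/e)^J+o(1)$.

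Say that STA $i$ is *late* at time $t$ if its last virtual contact before $t-2\varepsilon$ has not been executed. For any $H>0$, this requires that $[t-2\varepsilon-H,\,t-2\varepsilon]$ contain a lost contact or no virtual push. Indeed, a delivered push announces the next poll, and so does each executed poll. Let $\pi$ be the probability of being late, averaged over STAs and time. Then $\pi\to0$ when we take the limit (1), then $J\to\infty$, and then $H\to\infty$.

Each STA makes a background attempt once every $O(1/\eta)$ frames. It succeeds with probability $(1-1/L)^{L-1}\ge1/e$, independently of the past and of the arrivals. The true AoI therefore has second moment at most a constant $C$ that does not depend on $N$, $J$, or $t$.

When an STA is not late, its AoI at $t$ exceeds its virtual AoI at $t-2\varepsilon$ by at most $2\varepsilon$. By the Cauchy–Schwarz inequality, the mean AoI is at most $\bar x+2\varepsilon+\sqrt{C\pi}$. Taking the limits above and then $\varepsilon\to0$ proves the claim. If $r_p=0$, the algorithm makes no polls.

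*Step 2: Choosing the mixture.* Put $r=r_p+er_s$. The pairs $(r,\bar x)$ of mixtures form a convex set. By (6), for each $c>0$ it contains a point $(r_c,\bar x_c)$ with
$$\bar x_c+cr_c=\gamma(c,ec)\le\sqrt{1+2ec}.$$
In particular, $r_c\to0$ as $c\to\infty$.

Let $A'=\inf\{\bar x:r<1/a\}$, and separate the convex set from the open quadrant $\{r<1/a,\ \bar x<A'\}$. Since some mixture has $r<1/a$, there is $c_0\ge0$ such that $\bar x+c_0r\ge A'+c_0/a$ for all mixtures. For $c>c_0$, this gives $\gamma(c,ec)\ge A'+c_0/a$. Letting $c\downarrow c_0$ yields $A(a)\ge A'$. By Step 1,
$$A(a)\le\liminf\lambda\overline\Delta^*\le\limsup\lambda\overline\Delta^*\le A'\le A(a).$$
Allowing $r=1/a$ does not change $A'$, because one can mix in an arbitrarily small fraction of a rule with smaller $r$. ∎

### E. Proof of Theorem 5

*Preliminary calculation.* Fix $\theta>0$ and $g=1+\theta$. Let $v_\theta$ be (2) with $k=K(\theta)$, so that $v_\theta(0)=0$. Then
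$$\mathcal P_Tv_\theta(0)=p-gT+\frac{T^2}2+\int_0^Te^{-y}\max\{g-y,1\}\,dy.$$
Its derivative in $T$ is negative on $(0,\theta]$ and equals the increasing function $T+e^{-T}-g$ afterwards. The minimum is attained at $T=\tau$ and equals $p-B(\theta)$.

By (12), $\min_T\mathcal P_Tv_\theta\ge v_\theta+p-B(\theta)$ everywhere. If $p\ge B(\theta)$ and $k\ge K(\theta)$, induction gives $w_n\ge v_\theta$. If $p<B(\theta)$ and $k=K(\theta)$, then $w_1(0)<0$. Hence
$$p\ge B(\theta),\ k\ge K(\theta)\quad\Longrightarrow\quad\gamma(p,k)\ge1+\theta,\tag{17}$$
$$p<B(\theta),\ k=K(\theta)\quad\Longrightarrow\quad\gamma(p,k)<1+\theta.\tag{18}$$

Since $\tau-\theta=1-e^{-\tau}$ and $\tau>\theta$,
$$B(\theta)=\frac{\theta^2}2-\frac{(1-e^{-\tau})^2}2+1-e^{-\theta}\le\min\Big\{K(\theta),\frac{\theta^2+1}2\Big\}.\tag{19}$$
Differentiation gives $B'=\tau-1+e^{-\theta}>0$ and $B''=(1-e^{-\tau})^{-1}-e^{-\theta}$. For $\theta\ge1/2$, we have $B''>1-e^{-1/2}>0.39$. For $\theta\le1/2$, we have $\tau<1.2$ and so $B''>0.43$. Thus $B-K/e$ has second derivative greater than $0.02$. It starts at $0$ with slope $-1/e$, so it has exactly one positive root $\theta_1$. It is negative on $(0,\theta_1)$ and positive afterwards.

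*Statement 4.* Apply (17) in (8) with $c=\max\{B(\theta),K(\theta)/e\}$ to obtain (9). By (19) and $K(\theta)\le e(\theta^2+1)/2$, this maximum is at most $(\theta^2+1)/2$. Now take $\theta=a$.

*Statement 1.* For policies without polls, Theorem 3 applies with $p=k=K(\theta)$ and $c=K(\theta)/e$. By (17) and (19),
$$\liminf\lambda\overline\Delta^*_{RA}\ge\sup_{\theta>0}\Big\{1+\theta-\frac{K(\theta)}{ea}\Big\}=A_{RA}(a).\tag{20}$$
Conversely, the rule with $I=\emptyset$ has $r_s=1/(1+\vartheta)$ and $\bar x=1+\vartheta^2/(2+2\vartheta)$. Implement it as in Appendix D and let $\vartheta\downarrow(ea-1)^+$.

*Statement 2.* We have $A\le A_{RA}$ because random access policies are a subclass. For $a\le a_1$, the supremum in (20) is approached with $\theta\le\theta_1$, where $B\le K/e$. Then (9) gives equality.

For $a>1/e$, the supremum in (8) is attained. Indeed, $\gamma(c,ec)-c/a$ is concave in $c$ by (6). It tends to $1$ as $c\downarrow0$ and to $-\infty$ as $c\to\infty$, and it exceeds $1$ somewhere by (9).

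Now let $a>a_1$. Take a maximizer $c$, and define $\theta$ by $K(\theta)=ec$. Theorem 1 gives
$$A(a)\le1+\theta-\frac{K(\theta)}{ea}\le A_{RA}(a).$$
If $\theta>\theta_1$, the first inequality is strict by (18). Otherwise the second is strict, because the unique maximizer in (20) is $ea-1>\theta_1$.

For $a\in[a_1,a_2]$, the lower bound is (9) at $\theta_1$. For the upper bound, consider two rules with $\vartheta=\theta_1$. The first has $I=\emptyset$ and $r_p+er_s=1/a_1$. The second has $I=\{0\}$ and $T(0)=\tau=\tau(\theta_1)$, so it alternates polls and pushes. Its mean cycle length is
$$\tau+\mathbb E_0[(\theta_1-Z_\tau)^+]+1=\tau+\theta_1+e^{-\theta_1},$$
so it has $r_p+er_s=1/a_2$. At prices $(c_1,ec_1)$ and $g=1+\theta_1$, the two cycle costs are $v_{\theta_1}(0)=0$ and $c_1-B(\theta_1)=0$. Both rules therefore satisfy $\bar x+c_1(r_p+er_s)=1+\theta_1$. Mix them so that $r_p+er_s=1/a$ and apply Theorem 4.

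*Statement 3.* For policies without pushes, Theorem 3 applies with $p=c$ and any $k\ge c$. If $a\le1/e$, take $(p,k)=(B(\theta),K(\theta))$. Since $B'(0+)=0$, the resulting bound $1+\theta-B(\theta)/a$ exceeds $1=A(a)$ for small $\theta$.

If $a>1/e$, let $c$ attain the supremum in (8). An optimal rule for the prices $(c,3c)$ has $r_s>0$, so (6) gives
$$\gamma(c,3c)\ge\gamma(c,ec)+(3-e)cr_s>\gamma(c,ec).$$
Theorem 3 now yields $\liminf\lambda\overline\Delta^*_{SA}\ge\gamma(c,3c)-c/a>A(a)$. ∎
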